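\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}
\begin{frontmatter}

\title{Exact conditions for robust diffusive stability of positive systems on balanced networks and on two patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Common diagonal and linear copositive Lyapunov functions give sufficient conditions for robust diffusive stability (RDS) of stable discrete-time positive linear systems. We give conditions that are necessary and sufficient. For networks of arbitrary size with balanced, possibly directed, coupling, we find an exact threshold $\gamma$. It is obtained by convex minimisation of diagonally scaled $\ell^p$ norms over both the scaling and the exponent. Some network grows exponentially if and only if $\gamma>1$, and all networks are stable with a common margin if and only if $\gamma<1$. Under an irreducibility assumption, the latter property is equivalent to the existence of a diagonal Lyapunov function of some degree $p$ whose weights depend only on the patch type. For two patches, we show that RDS is equivalent to a P-matrix condition and that deciding it is coNP-complete.
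\end{abstract}

\end{frontmatter}

\section{Introduction}

A structured population that would die out on each of several isolated patches may grow once individuals move between them. This is known as \emph{dispersal-driven growth} \cite{Guiv}. If no admissible movement can destroy stability, the system is called \emph{robustly diffusively stable} (RDS). Since the patch models are positive systems, the Lyapunov functions particular to that class \cite{FarRin} are natural tools for the problem.

Guiver, Packman and Townley \cite{Guiv} proved that a common linear copositive Lyapunov function excludes dispersal-driven growth. De Leenheer \cite{deLee} obtained the corresponding result in continuous time, for any number of patches and general cones. The closest work to ours is that of McGrane-Corrigan, de Andrade Moral and Mason \cite{MMM}, on two discrete-time systems with nonnegative matrices $A_1,A_2$. Their main theorem gives RDS under diagonal coupling whenever a diagonal $E\succ0$ satisfies
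\begin{equation}\label{eq:old}
(A_k-I)^TE+E(A_k-I)\prec0\quad\text{for all }k.
\end{equation}
They also treat joint linear copositive functions and Leslie matrices. They ask for necessary conditions for RDS, with a view to finding conditions that guarantee dispersal-driven growth.

In related work, Aminzare and Sontag \cite{AmSon} used diagonally weighted $\ell^p$ norms to exclude diffusive instability of identical systems. Matrix measures compatible with diagonal damping are characterised in \cite{OfMar}, and diagonal stability is extended to other cones in \cite{Mas}. Diagonal scaling is known to be exact for a single nonnegative matrix \cite{StoWit}, and for positive systems with structured uncertainty bounded in a prescribed norm \cite{ColSmi}. In the coupling problem no norm is prescribed, and we know of no earlier converse to the Lyapunov conditions of \cite{Guiv,deLee,MMM}. We obtain one by allowing networks of any size and optimising over the exponent of the norm.

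Section \ref{sec:prel} defines the problem for balanced networks, which include the model of \cite{MMM}. Section \ref{sec:thr} gives the exact threshold for growth on such networks. In Section \ref{sec:lya} we deduce, under an irreducibility assumption, a necessary and sufficient Lyapunov condition for stability with a common margin, and show that it is strictly weaker than \eqref{eq:old}. Section \ref{sec:two} characterises RDS for exactly two patches and determines its complexity.

\section{Preliminaries and problem definition}\label{sec:prel}

Inequalities between vectors or matrices are entrywise, as are powers and absolute values of vectors. We write $v\gg0$ if all entries of $v$ are positive, and use $\succ$, $\prec$ for definiteness. A matrix $X$ is Schur-stable if its spectral radius $\rho(X)$ is less than $1$. Its entries are $X(i,j)$, and $X[S]$ is its principal submatrix on the index set $S$. The $\ell^p$ norm and its induced matrix norm are both written $\|\cdot\|_p$. Throughout, $1<p<\infty$ and $1/p+1/q=1$. The \emph{classes} of a nonnegative square matrix are the strongly connected components of its digraph. The matrix is \emph{irreducible} if it has just one class.

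Besides standard Perron--Frobenius theory, we need the following two results.

\begin{thm}[\cite{LiSch}]\label{thm:LS}
Let $N,X$ be nonnegative square matrices with $\rho(N)<1$. Put $\rho_1=\rho(N+X)$ and $\rho_0=\rho(X(I-N)^{-1})$. Then $\rho_0\le\rho_1<1$, or $\rho_0=\rho_1=1$, or $\rho_0\ge\rho_1>1$.
\end{thm}

\begin{thm}[\cite{Sion}]\label{thm:Sion}
Let $\mathcal X,\mathcal Y$ be non-empty convex subsets of Euclidean spaces, with $\mathcal X$ compact. If $\Phi:\mathcal X\times\mathcal Y\to\mathbb R$ is continuous, concave in its first argument and convex in its second, then $\inf_{\mathcal Y}\max_{\mathcal X}\Phi=\max_{\mathcal X}\inf_{\mathcal Y}\Phi$.
\end{thm}

\subsection{Problem definition}

We are given Schur-stable matrices $A_1,\dots,A_m\in\mathbb R^{n\times n}_+$, one for each \emph{type} of patch. We are also given matrices $C_k$ with $0\le C_k\le A_k$, which specify the part of $A_k$ that may be redirected to other patches.

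A \emph{network} consists of a finite non-empty set of patches, a type $k(\alpha)$ for each patch $\alpha$, and matrices $D_{\alpha\beta}\in\mathbb R^{n\times n}_+$, $\alpha\neq\beta$, such that
\begin{equation}\label{eq:bal}
\sum_{\beta\ne\alpha}D_{\alpha\beta}=\sum_{\beta\ne\alpha}D_{\beta\alpha}\le C_{k(\alpha)}\quad\text{for every }\alpha.
\end{equation}
The equality in \eqref{eq:bal} says that the coupling is \emph{balanced}. Every symmetric coupling has this property. The dynamics are
\begin{equation}\label{eq:net}
x^\alpha(t+1)=A_{k(\alpha)}x^\alpha(t)+\sum_{\beta\ne\alpha}D_{\alpha\beta}\bigl(x^\beta(t)-x^\alpha(t)\bigr),
\end{equation}
and we denote the nonnegative system matrix of \eqref{eq:net} by $M$.

For two patches with matrices $A=A_1$ and $B=A_2$, balance forces $D_{12}=D_{21}=D$, so that
\begin{equation}\label{eq:M}
M=\begin{pmatrix}A-D&D\\D&B-D\end{pmatrix},\qquad 0\le D\le C_1,\quad D\le C_2.
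\end{equation}
We speak of \emph{diagonal coupling} when each $C_k$ is the diagonal part of $A_k$. In that case \eqref{eq:M} is exactly the setting of the main theorem of \cite{MMM}. Their couplings for Leslie matrices arise when $C_k$ is $A_k$ with its first row set to zero.

\begin{defn}
The pair $A,B$ is \emph{RDS} if every matrix \eqref{eq:M} is Schur-stable. Let $\rho^*$ be the supremum of $\rho(M)$ over all networks. The family $(A_k,C_k)_{k=1}^m$ is \emph{uniformly RDS} if $\rho^*<1$.
\end{defn}

Clearly, a uniformly RDS pair is RDS.

\section{Robust diffusive stability and scaled $\ell^p$ norms}\label{sec:thr}

Fix a list of $r\ge1$ distinct matrix positions outside which every $C_k$ vanishes. We call these positions \emph{channels}. Let $c_i^k$ be the entry of $C_k$ in channel $i$, and let $\Delta_k=\diag(c^k_1,\dots,c^k_r)$. If channel $i$ is the position $(a,b)$, let column $i$ of $U\in\mathbb R^{n\times r}$ be the $a$th unit vector and row $i$ of $W\in\mathbb R^{r\times n}$ be the $b$th unit vector. Then $C_k=U\Delta_kW$. For diagonal coupling we take $U=W=I$.

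Put $N_k=A_k-C_k$, which is nonnegative and Schur-stable, and define
\[
R_k=W(I-N_k)^{-1}U,\qquad G_k(p)=\Delta_k^{1/p}R_k\Delta_k^{1/q},\qquad H=\sum_k\Delta_kR_k\Delta_k.
\]
Our threshold is
\begin{equation}\label{eq:gamma}
\gamma=\max_S\ \inf_{1<p<\infty}\ \inf_E\ \max_k\ \bigl\|E\,G_k(p)[S]\,E^{-1}\bigr\|_p,
\end{equation}
where $S$ runs over the classes of $H$ and $E$ over the positive definite diagonal matrices indexed by $S$.

It is convenient to describe a network one channel at a time. Let $F_i$ be the matrix, indexed by patches, whose off-diagonal entry $F_i(\alpha,\beta)$ is the entry of $D_{\alpha\beta}$ in channel $i$. By \eqref{eq:bal}, there is a unique choice of diagonal entries for which
\begin{equation}\label{eq:F}
F_i\ge0,\qquad \sum_\beta F_i(\alpha,\beta)=\sum_\beta F_i(\beta,\alpha)=c_i^{k(\alpha)}\quad\text{for every }\alpha.
\end{equation}
Conversely, any $F_1,\dots,F_r$ satisfying \eqref{eq:F} define a network. Define $F$ by $(Fy)^\alpha_i=\sum_\beta F_i(\alpha,\beta)y_i^\beta$. A hat will denote a block-diagonal matrix with one block for each patch, so that $\hat R=\diag(R_{k(\alpha)})$, for instance. Then
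\[
M=\hat N+\hat UF\hat W.
\]

\begin{thm}\label{thm:main}
Let $A_1,\dots,A_m\in\mathbb R^{n\times n}_+$ be Schur-stable and let $0\le C_k\le A_k$. Then the supremum of $\rho(F\hat R)$ over all networks satisfying \eqref{eq:bal} equals $\gamma$. Moreover:
\begin{itemize}
\item[(a)] some network has $\rho(M)>1$ if and only if $\gamma>1$;
\item[(b)] the family is uniformly RDS if and only if $\gamma<1$.
\end{itemize}
\end{thm}

The main task is to construct networks that approach $\gamma$. We use entropy functionals of the kind that appear in the Donsker--Varadhan formula for a principal eigenvalue \cite{DonVar}, together with a standard count of typical paths. The appearance of the whole scale of $\ell^p$ norms has an analogue in catalytic majorization \cite{AubNec}.

\begin{proof}
\emph{Step 1: reduction to one class.} If $c_i^{k(\alpha)}=0$, then the row and column of $F$ indexed by $(\alpha,i)$ vanish. Hence replacing $R_k(i,j)$ by $0$ whenever $c_i^kc_j^k=0$ changes none of $\rho(F\hat R)$, $G_k(p)$ and $H$. After this replacement, a suitable ordering of the classes makes $F\hat R$ block triangular. The diagonal block of a class $S$ involves only the matrices $R_k[S]$ and the $F_i$ with $i\in S$. The $F_i$ can be chosen independently, and Steps 2--6 use no property of the $R_k$ except nonnegativity. In computing the supremum we may therefore assume that $H$ is irreducible.

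\emph{Step 2: the upper bound.} Fix a network and an exponent $p$. Set
\[
K_i(\alpha,\beta)=\frac{F_i(\alpha,\beta)}{(c_i^{k(\alpha)})^{1/q}(c_i^{k(\beta)})^{1/p}},
\]
with the convention $0/0=0$, and form $K$ from the $K_i$ in the same way as $F$. H\"older's inequality and the row sums in \eqref{eq:F} give
\[
|(K_iz)_\alpha|^p\le\sum_\beta\frac{F_i(\alpha,\beta)}{c_i^{k(\beta)}}\,|z_\beta|^p.
\]
Summing over $\alpha$ and using the column sums, we obtain $\|K_i\|_p\le1$. Thus, for every diagonal $E\succ0$,
\begin{equation}\label{eq:K}
F=\hat\Delta^{1/q}K\hat\Delta^{1/p},\qquad\|K\|_p\le1,\qquad K\hat E=\hat EK.
\end{equation}
These relations do not depend on irreducibility. They imply
\[
\rho(F\hat R)=\rho\bigl(K\hat E\hat G(p)\hat E^{-1}\bigr)\le\max_k\|EG_k(p)E^{-1}\|_p,
\]
so $\rho(F\hat R)\le\gamma$. For the lower bound we may assume that $\gamma>0$.

\emph{Step 3: duality.} Let $\mathcal T$ be the set of triples $(k,i,j)$ with $c_i^kR_k(i,j)c_j^k>0$. We view such a triple as an arc from $j$ to $i$. The resulting multigraph is strongly connected and has at least one arc. For a probability vector $\pi=(\pi^k_{ij})$ on $\mathcal T$, put $u_i^k=\sum_j\pi^k_{ij}$, $v_j^k=\sum_i\pi^k_{ij}$ and
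\[
J_1(\pi)=\sum_{\mathcal T}\pi^k_{ij}\log\frac{c_i^kR_k(i,j)v_j^k}{\pi^k_{ij}},\qquad
J_\infty(\pi)=\sum_{\mathcal T}\pi^k_{ij}\log\frac{u_i^kR_k(i,j)c_j^k}{\pi^k_{ij}}.
\]
Terms with $\pi^k_{ij}=0$ are taken to be zero. Both functions are continuous and concave, because $(s,t)\mapsto s\log(t/s)$ is so on $\{0\le s\le t\}$. Call $\pi$ \emph{stationary} if $\sum_ku_i^k=\sum_kv_i^k$ for every $i$, and write $\mu_i$ for this common value.

For $\theta\in(0,1)$ and $\eta\in\mathbb R^r$, define
\[
\Phi(\pi;\theta,\eta)=\theta J_1(\pi)+(1-\theta)J_\infty(\pi)+\sum_{k,i}\eta_i(u_i^k-v_i^k).
\]
We claim that $\max_\pi\Phi(\pi;\theta,\eta)\ge\log\gamma$. Let $p=1/\theta$ and $E=\diag(e^{\eta_i})$, and choose $k$ with $\nu:=\|EG_k(p)E^{-1}\|_p\ge\gamma$. There are $x,y\ge0$ with $\|x\|_p=\|y\|_q=1$ and $y^TEG_k(p)E^{-1}x=\nu$. Define a probability vector on $\mathcal T$, supported on this type $k$, by
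\[
\pi^k_{ij}=\nu^{-1}y_i\,e^{\eta_i-\eta_j}(c_i^k)^\theta R_k(i,j)(c_j^k)^{1-\theta}x_j.
\]
Taking logarithms and averaging with respect to $\pi$ gives
\[
\log\nu=\sum_{i,j}\pi^k_{ij}\log\frac{y_i\,e^{\eta_i-\eta_j}(c_i^k)^\theta R_k(i,j)(c_j^k)^{1-\theta}x_j}{\pi^k_{ij}}.
\]
As $x^p$ and $y^q$ are probability vectors, Gibbs' inequality yields
\[
\sum_jv_j^k\log x_j\le\theta\sum_jv_j^k\log v_j^k,\qquad
\sum_iu_i^k\log y_i\le(1-\theta)\sum_iu_i^k\log u_i^k.
\]
Hence $\log\nu\le\Phi(\pi;\theta,\eta)$, which proves the claim.

The function $\Phi$ is affine in $(\theta,\eta)$. Its infimum over these variables is $\min\{J_1(\pi),J_\infty(\pi)\}$ if $\pi$ is stationary, and $-\infty$ otherwise. By Theorem \ref{thm:Sion}, some stationary $\pi$ satisfies $\min\{J_1(\pi),J_\infty(\pi)\}\ge\log\gamma$.

Every arc lies on a cycle, so averaging the uniform distributions on all simple cycles gives a stationary vector with full support. By taking convex combinations, we can approximate any stationary vector by stationary vectors with full support. It is therefore enough to prove that
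\begin{equation}\label{eq:goal}
\sup\rho(F\hat R)\ge e^J,\qquad J:=\min\{J_1(\pi),J_\infty(\pi)\},
\end{equation}
for every stationary $\pi$ with full support. Fix such a $\pi$, and note that every $\mu_i$ is positive.

\emph{Step 4: a family of closed walks.} Fix a channel $i_0$ and $\varepsilon>0$. A \emph{walk} of length $L$ is a sequence $\omega=(k_1,i_1,\dots,k_L,i_L)$ with $(k_t,i_t,i_{t-1})\in\mathcal T$ for $1\le t\le L$. It is \emph{closed} if $i_L=i_0$. Define
\[
\mathbb P(\omega)=\prod_{t=1}^L\frac{\pi^{k_t}_{i_ti_{t-1}}}{\mu_{i_{t-1}}},\qquad
\wt(\omega)=\prod_{t=1}^L\frac{c^{k_t}_{i_t}R_{k_t}(i_t,i_{t-1})\,v^{k_t}_{i_{t-1}}}{\mu_{i_{t-1}}}.
\]
We also attach positive numbers $s_t,h_t$ to the walk by
\begin{equation}\label{eq:sizes}
h_0=1,\qquad s_t=h_{t-1}\frac{v^{k_t}_{i_{t-1}}}{c^{k_t}_{i_{t-1}}},\qquad h_t=s_t\frac{c^{k_t}_{i_t}}{u^{k_t}_{i_t}}.
\end{equation}
With products taken over the successive triples $(k,i,j)$ of $\omega$, we have
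\[
\frac{\wt(\omega)}{\mathbb P(\omega)}=\prod\frac{c_i^kR_k(i,j)v_j^k}{\pi^k_{ij}},\qquad
\frac{\wt(\omega)}{h_L\,\mathbb P(\omega)}=\prod\frac{u_i^kR_k(i,j)c_j^k}{\pi^k_{ij}}.
\]
Under $\mathbb P$, the triples form an irreducible Markov chain on $\mathcal T$ with stationary distribution $\pi$. By the ergodic theorem for finite chains, the logarithms of these two products, divided by $L$, converge in probability to $J_1(\pi)$ and $J_\infty(\pi)$. Also, the Ces\`aro means of $\mathbb P(i_L=i_0)$ converge to $\mu_{i_0}$. Hence, for infinitely many $L$, the closed walks satisfying
\[
\min\{1,1/h_L\}\,\wt(\omega)\ge e^{L(J-\varepsilon)}\,\mathbb P(\omega)
\]
have total probability at least $\mu_{i_0}/2$.

The number $h_L$ depends only on how often each triple occurs, so it takes at most $(L+1)^{|\mathcal T|}$ values. For each such $L$, there are therefore a number $h^*>0$ and a set $\Omega$ of closed walks, all with $h_L=h^*$, such that
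\begin{equation}\label{eq:count}
\min\{1,1/h^*\}\sum_{\omega\in\Omega}\wt(\omega)\ge\frac{\mu_{i_0}\,e^{L(J-\varepsilon)}}{2(L+1)^{|\mathcal T|}}.
\end{equation}

\emph{Step 5: groups of patches.} A \emph{group} is a triple $g=(t,k,s)$ that equals $(t,k_t,s_t)$ for some $\omega\in\Omega$. It will become a collection of patches of type $k$, in number proportional to $s$.

Let $g=(t,k,s)$ and $g'=(t',k',s')$ be groups, and let $i$ be a channel with $u_i^k>0$ and $v_i^{k'}>0$. Put $h=sc_i^k/u_i^k$ and $h'=s'c_i^{k'}/v_i^{k'}$. We set
\[
\phi_i(g',g)=\min\{h,h'\}\,\frac{u_i^kv_i^{k'}}{\mu_i}
\]
in each of the following two cases:
\begin{itemize}
\item $t'=t+1$ and $h=h'$;
\item $t=L$, $t'=1$, $i=i_0$, $h=h^*$ and $h'=1$.
\end{itemize}
In all other cases $\phi_i(g',g)=0$. Given $g$ and $i$, at most one group $g'$ of each type has $\phi_i(g',g)>0$. Likewise, given $g'$ and $i$, at most one group $g$ of each type does. Since $\sum_{k'}v_i^{k'}=\sum_ku_i^k=\mu_i$, it follows that
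\begin{equation}\label{eq:cap}
\sum_{g'}\phi_i(g',g)\le sc_i^k,\qquad\sum_g\phi_i(g',g)\le s'c_i^{k'}.
\end{equation}

Define a nonnegative matrix $Y$, indexed by pairs of a group and a channel, by
\begin{equation}\label{eq:Y}
Y\bigl((g',i),(g,j)\bigr)=\frac1s\,\phi_i(g',g)R_k(i,j),\qquad g=(t,k,s).
\end{equation}
A walk $\omega\in\Omega$, with groups $g_t=(t,k_t,s_t)$, gives a closed path
\[
(g_1,i_0)\to(g_2,i_1)\to\dots\to(g_L,i_{L-1})\to(g_1,i_0),
\]
and distinct walks give distinct paths. By \eqref{eq:sizes}, for $t<L$ the entry of $Y$ on the $t$th step is
\[
c^{k_t}_{i_t}R_{k_t}(i_t,i_{t-1})\,v^{k_{t+1}}_{i_t}/\mu_{i_t}.
\]
On the last step it is the same expression, with $k_{L+1}=k_1$, multiplied by $\min\{1,1/h^*\}$. The product along the path is thus $\min\{1,1/h^*\}\wt(\omega)$.

The group $g_1$ is determined by $k_1$, so these paths contribute to at most $m$ diagonal entries of $Y^L$. Each such entry is at most $\rho(Y)^L$. Now \eqref{eq:count} gives
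\begin{equation}\label{eq:rhoY}
\rho(Y)^L\ge\frac{\mu_{i_0}\,e^{L(J-\varepsilon)}}{2m(L+1)^{|\mathcal T|}}.
\end{equation}

\emph{Step 6: the network.} For $\sigma>0$, replace each group $g=(t,k,s)$ by $n_g=\lceil\sigma s\rceil$ patches of type $k$. For $\alpha$ in $g'$ and $\beta$ in $g$, put
\[
F'_i(\alpha,\beta)=\frac{\sigma\,\phi_i(g',g)}{n_gn_{g'}}.
\]
By \eqref{eq:cap}, the row and column sums of $F_i'$ do not exceed those required in \eqref{eq:F}. The vectors $a,b\ge0$ of row and column deficits have the same sum $\delta$. Adding $ab^T/\delta$ to $F_i'$ when $\delta>0$, we obtain $F_i\ge F_i'$ satisfying \eqref{eq:F}, and hence a network.

Let $\Pi$ be the surjective linear map that sums a vector over the patches of each group, separately for each channel. Then $\Pi F'\hat R=Y_\sigma\Pi$, where $Y_\sigma$ is given by \eqref{eq:Y} with $\sigma/n_g$ in place of $1/s$. Therefore
\[
\rho(F\hat R)\ge\rho(F'\hat R)\ge\rho(Y_\sigma),
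\]
and $\rho(Y_\sigma)\to\rho(Y)$ as $\sigma\to\infty$. Letting $L\to\infty$ in \eqref{eq:rhoY}, and then $\varepsilon\to0$, proves \eqref{eq:goal}. Thus $\sup\rho(F\hat R)=\gamma$.

\emph{Step 7: statements (a) and (b).} We return to general $H$. Apply Theorem \ref{thm:LS} to $M=\hat N+\hat UF\hat W$, for which $\rho_0=\rho(F\hat R)$. This gives (a), and shows that $\gamma\le\rho^*$ whenever $\rho^*<1$.

Conversely, suppose that $\gamma<1$. For $\lambda>\max_k\rho(A_k)$, let $\gamma(\lambda)$ be the threshold of the family $(A_k/\lambda,C_k/\lambda)$, whose network matrices are the matrices $M/\lambda$. The classes do not depend on $\lambda$. For each class, fix $p$ and $E$ that make the norms in \eqref{eq:gamma} less than $1$. By continuity of these finitely many norms, $\gamma(\lambda)<1$ for some $\lambda<1$. Theorem \ref{thm:LS} then gives $\rho(M/\lambda)<1$ for every network, so $\rho^*\le\lambda<1$.
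\end{proof}

Applying (b) to the rescaled families gives the worst-case growth rate:
\[
\rho^*=\inf\{\lambda>\max_k\rho(A_k):\gamma(\lambda)<1\}.
\]
If $\gamma=1$, then $\rho^*=1$, and the theorem does not say whether this value is attained.

For each class, the minimisation in \eqref{eq:gamma} is a finite-dimensional convex problem. Indeed, with $\theta=1/p$ and $E=\diag(e^{\eta_i})$,
\begin{equation}\label{eq:cvx}
\|EG_k(p)E^{-1}\|_p=\sup_{a,b}\sum_{i,j}R_k(i,j)\,(c_i^kb_j)^\theta(a_ic_j^k)^{1-\theta}e^{\eta_i-\eta_j},
\end{equation}
where $a,b\gg0$ run over probability vectors. Each non-zero term is the exponential of an affine function of $(\theta,\eta)$. The logarithm of \eqref{eq:cvx} is therefore convex in $(\theta,\eta)$, and the same holds for principal submatrices.

\section{Diagonal Lyapunov functions of degree $p$ and RDS}\label{sec:lya}

We now show that diagonal Lyapunov functions become necessary for uniform RDS once the degree is left free and the weights may depend on the patch type. For this we assume that $H$ is irreducible. Under diagonal coupling, that holds whenever $\sum_kA_k$ is irreducible and every $A_k$ has a positive diagonal.

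We first need an $\ell^p$ form of the diagonal storage functions familiar for positive systems \cite{TanLan}. Its proof is the classical Schur test.

\begin{lem}\label{lem:stor}
Let $N,P,Q$ be nonnegative matrices with $\rho(N)<1$ and $\|Q(I-N)^{-1}P\|_p<1$. Then there are $w\gg0$ and $\kappa\in(0,1)$ such that, for all $x,y$,
\[
\sum_iw_i|(Nx+Py)_i|^p+\|Qx\|_p^p\le\kappa\sum_iw_i|x_i|^p+\|y\|_p^p.
\]
\end{lem}

\begin{proof}
By continuity, we can choose $\lambda\in(0,1)$ and entrywise positive matrices $\tilde P\ge P$, $\tilde Q\ge Q/\lambda$ such that $\tilde N=N/\lambda$ is Schur-stable and $G=\tilde Q(I-\tilde N)^{-1}\tilde P$ has norm $\nu=\|G\|_p<1$. This norm is attained at a unit vector $\xi\ge0$. The Lagrange condition is $G^T(G\xi)^{p-1}=\nu^p\xi^{p-1}$, and so $\xi\gg0$ because $G$ is entrywise positive. Define
\[
a=(I-\tilde N)^{-1}\tilde P\xi\gg0,\qquad b=(I-\tilde N^T)^{-1}\tilde Q^T(G\xi)^{p-1}\gg0,
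\]
and
\[
Z=\begin{pmatrix}\tilde N&\tilde P\\\tilde Q&0\end{pmatrix},\qquad f=\begin{pmatrix}a\\\xi\end{pmatrix},\qquad g=\begin{pmatrix}b\\(G\xi)^{p-1}\end{pmatrix}.
\]
Then $Zf=(a,G\xi)$ and $Z^Tg=(b,\nu^p\xi^{p-1})$. For $z\ge0$, H\"older's inequality gives $(Zz)_i^p\le(Zf)_i^{p-1}\sum_jZ(i,j)z_j^p/f_j^{p-1}$. Consequently,
\[
\sum_i\frac{g_i}{(Zf)_i^{p-1}}(Zz)_i^p\le\sum_j\frac{(Z^Tg)_j}{f_j^{p-1}}z_j^p.
\]
Taking $z=(\lambda|x|,|y|)$ proves the lemma with $w_i=b_i/a_i^{p-1}$ and $\kappa=\lambda^p$.
\end{proof}

\begin{thm}\label{thm:lya}
Let $A_1,\dots,A_m\in\mathbb R^{n\times n}_+$ be Schur-stable and let $0\le C_k\le A_k$. For the statements below, (i) $\implies$ (ii) $\implies$ (iii). If $H$ is irreducible, all three are equivalent.
\begin{itemize}
\item[(i)] There are $p\in(1,\infty)$ and a diagonal $E\succ0$ with $\|EG_k(p)E^{-1}\|_p<1$ for all $k$.
\item[(ii)] There are $p\in(1,\infty)$, $\kappa\in(0,1)$ and $w^1,\dots,w^m\gg0$ such that, on every network, the function
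\[
V(x)=\sum_\alpha\sum_{i=1}^nw_i^{k(\alpha)}|x_i^\alpha|^p
\]
satisfies $V(Mx)\le\kappa V(x)$ for all $x$.
\item[(iii)] The family is uniformly RDS.
\end{itemize}
\end{thm}

\begin{proof}
Assume (i), and put $P_k=U\Delta_k^{1/q}E^{-1}$ and $Q_k=E\Delta_k^{1/p}W$. Then $Q_k(I-N_k)^{-1}P_k=EG_k(p)E^{-1}$, so Lemma \ref{lem:stor} provides $w^k$ and $\kappa_k$ for each type. Let $\kappa=\max_k\kappa_k$. By \eqref{eq:K}, $M=\hat N+\hat PK\hat Q$. Apply the lemma on each patch with $y=K\hat Qx$, and sum over the patches to get
\[
V(Mx)+\|\hat Qx\|_p^p\le\kappa V(x)+\|K\hat Qx\|_p^p.
\]
As $\|K\|_p\le1$, this proves (ii).

Since $V^{1/p}$ is a norm, (ii) gives $\rho^*\le\kappa^{1/p}$, and hence (iii). Finally, (iii) implies $\gamma<1$ by Theorem \ref{thm:main}. When $H$ has one class, this is (i).
\end{proof}

The function $V$ does not involve the matrices $D_{\alpha\beta}$. So (ii) also gives exponential stability when they vary arbitrarily in time subject to \eqref{eq:bal}. The next result shows that the main theorem of \cite{MMM} is contained in the case $p=2$.

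\begin{pro}\label{pro:lmi}
Consider diagonal coupling. If a diagonal $E\succ0$ satisfies \eqref{eq:old}, then (i) of Theorem \ref{thm:lya} holds with $p=2$. If every $\Delta_k\succ0$, then (i) holds with $p=2$ if and only if some diagonal $E\succ0$ satisfies
\[
(A_k-I)^TE+E(A_k-I)\prec(A_k-I)^TE\Delta_k^{-1}(A_k-I)\quad\text{for all }k.
\]
\end{pro}

\begin{proof}
Fix $k$, drop it from the notation and write $G=G(2)$. Given $z$, put $x=(I-N)^{-1}\Delta^{1/2}z$. Then $Gz=\Delta^{1/2}x$ and $(I-A)x=\Delta^{1/2}(z-Gz)$. Hence
\[
z^TEz-(Gz)^TE(Gz)=2x^TE(I-A)x+(z-Gz)^TE(z-Gz).
\]
The left side is positive for all $z\ne0$ exactly when $\|E^{1/2}GE^{-1/2}\|_2<1$. Under \eqref{eq:old}, both terms on the right are nonnegative. The first is positive if $x\neq0$, and the second is positive if $x=0\ne z$. This proves the first assertion. If $\Delta\succ0$, then $z\mapsto x$ is a bijection and the last term equals $x^T(A-I)^TE\Delta^{-1}(A-I)x$, which proves the second.
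\end{proof}

Even with $p=2$, the gain over \eqref{eq:old} can be arbitrarily large.

\begin{example}\label{ex:one}
Take diagonal coupling and
\[
A=\begin{pmatrix}a&b\\0&a\end{pmatrix},\qquad B=A^T,\qquad 0<a<1,\quad b>0.
\]
With $E=\diag(1,e)$, condition \eqref{eq:old} reads $b^2<4(1-a)^2\min\{e,1/e\}$. It is thus solvable exactly when $b<2(1-a)$. A common or joint linear copositive Lyapunov function needs some $v\gg0$ with $v^TA\le v^T$ and $v^TB\le v^T$, which forces $b\le1-a$. On the other hand,
\[
\|G_1(2)\|_2=\|G_2(2)\|_2=\tfrac a2\bigl(b+\sqrt{b^2+4}\bigr),
\]
so the pair is uniformly RDS whenever $b<(1-a^2)/a$. This range is longer than that given by \eqref{eq:old} by the factor $(1+a)/(2a)$. We show in Section \ref{sec:two} that it is exact.
\end{example}

Our second example shows that no open interval of exponents can be omitted from (i), and that the size of the networks in Theorem \ref{thm:main} cannot be bounded in terms of $m$ and $n$.

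\begin{example}\label{ex:two}
Take diagonal coupling and write $\gamma_p=\inf_E\max_k\|EG_k(p)E^{-1}\|_p$. For $\frac12\le b<1$, consider
\[
A=\begin{pmatrix}\frac12&0\\[2pt]\frac25&b\end{pmatrix},\quad
B=\begin{pmatrix}b&\frac25\\[2pt]0&\frac12\end{pmatrix},\quad\text{so that}\quad
G_1(p)=\begin{pmatrix}\frac12&0\\[2pt]\frac25b^{1/p}2^{-1/q}&b\end{pmatrix}.
\]
The matrix $G_2(p)$ is $G_1(p)$ with the two indices interchanged. Any scaling multiplies one of the two non-zero off-diagonal entries by a factor of at least $1$, so $\gamma_p=\|G_1(p)\|_p$.

Fix $p_2\in(1,\infty)$. The norm $\|G_1(p_2)\|_{p_2}$ is at most $0.7$ at $b=\frac12$. At $b=1$ it exceeds $1$, because the dual norm of the second row does. Choose $b\in(\frac12,1)$ with $\gamma_{p_2}=1$. As $p\to1$, we have $\gamma_p\to\max\{\frac12+\frac25b,b\}<1$. By \eqref{eq:cvx}, $\log\gamma_p$ is convex in $1/p$. Hence $\gamma_p<1$ for $p<p_2$ and $\gamma_p>1$ for $p>p_2$.

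Transposing both matrices interchanges $\gamma_p$ and $\gamma_q$. So for any $p_1\in(1,\infty)$ there is a second pair with $\gamma_p>1$ for $p<p_1$, $\gamma_{p_1}=1$, and $\gamma_p<1$ for $p>p_1$. Let $A_0,B_0\in\mathbb R^{4\times4}_+$ be the direct sums of the two pairs. Their value of $\gamma_p$ is the larger of the two values. They are uniformly RDS by Theorem \ref{thm:main}, since each summand is a separate class. Form $A_\varepsilon,B_\varepsilon$ by adding a small $\varepsilon>0$ to every off-diagonal entry. This preserves Schur-stability, makes $H$ irreducible and cannot decrease $\gamma_p$.

If $p_1<p_2$, then for small $\varepsilon$ the pair $A_\varepsilon,B_\varepsilon$ satisfies (i) of Theorem \ref{thm:lya}, but only with exponents in $(p_1,p_2)$.

If $p_2<p_1$, convexity shows that $\inf_p\gamma_p>1$ for $A_0,B_0$. So irreducibility cannot be dropped from the implication (iii) $\implies$ (i). Moreover, for every small $\varepsilon>0$, some network built from $A_\varepsilon,B_\varepsilon$ has $\rho(M)>1$. Yet by compactness, all networks with at most a given number of patches are stable once $\varepsilon$ is small enough.
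\end{example}

\section{P-matrices and RDS for two patches}\label{sec:two}

Example \ref{ex:two} shows that a pair can be RDS without being uniformly RDS, so the two-patch problem needs its own criterion. Recall that a \emph{P-matrix} is a square matrix whose principal minors are all positive. With $A=A_1$ and $B=A_2$, put
\[
d_i^*=\min\{c_i^1,c_i^2\},\qquad\Gamma=W\bigl((I-A)^{-1}+(I-B)^{-1}\bigr)U.
\]
The criterion follows from the usual vertex argument for multi-affine functions.

\begin{thm}\label{thm:P}
Let $A,B\in\mathbb R^{n\times n}_+$ be Schur-stable, and let $0\le C_1\le A$, $0\le C_2\le B$. The pair is RDS if and only if $I+\diag(d^*)\Gamma$ is a P-matrix.
\end{thm}

\begin{proof}
The couplings in \eqref{eq:M} are $D=U\diag(d)W$ with $0\le d\le d^*$, and
\[
I-M=\begin{pmatrix}I-A&0\\0&I-B\end{pmatrix}+\begin{pmatrix}U\\-U\end{pmatrix}\diag(d)\begin{pmatrix}W&-W\end{pmatrix}.
\]
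Hence $\det(I-M)=\det(I-A)\det(I-B)f(d)$, where $f(d)=\det(I+\diag(d)\Gamma)$. The function $f$ is affine in each $d_i$. Its values at the vertices of the box $0\le d\le d^*$ are the principal minors of $I+\diag(d^*)\Gamma$, including the empty minor $1$. So this matrix is a P-matrix exactly when $f>0$ on the box.

Every real Schur-stable matrix $X$ has $\det(I-X)>0$, so RDS implies that $f>0$ on the box. Conversely, if $f>0$ on the box, then $1$ is never an eigenvalue of the nonnegative matrix $M$, and so $\rho(M)\ne1$. Since $\rho(M)$ is continuous in $d$ and less than $1$ at $d=0$, the pair is RDS.
\end{proof}

In Example \ref{ex:one}, the matrix $I+a\Gamma$ has diagonal entries $(1+a)/(1-a)$ and off-diagonal entries $ab/(1-a)^2$. That pair is therefore RDS exactly when $b<(1-a^2)/a$. If all channels lie in one row, then $\Gamma\ge0$ has rank at most one and the criterion always holds. This recovers the one-row result for Leslie matrices in \cite{MMM}.

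Recognising general P-matrices is coNP-complete \cite{Cox}, but the matrices in Theorem \ref{thm:P} have a special form. We show that the problem remains hard. As in the work of Poljak and Rohn on robust nonsingularity \cite{PolRoh}, we reduce from the maximum cut problem.

\begin{thm}\label{thm:hard}
Deciding whether two rational, nonnegative, Schur-stable matrices are RDS under diagonal coupling is coNP-complete. This remains true when each matrix is permutation-similar to a triangular matrix with all diagonal entries equal to $1/2$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:P}, failure of RDS is certified by a non-positive principal minor, which can be checked in polynomial time. So the problem is in coNP.

Take a simple graph with $e$ edges, and a positive integer $b$. Let $c$ be the largest number of edges in a cut. Deciding whether $c\ge b$ is NP-complete \cite{GJS}. We introduce two stages $0$ and $*$, two stages $i$ and $i'$ for each vertex $i$, and a stage $ij$ for each ordered pair of adjacent vertices. Put
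\[
A=\tfrac12(I+A^\circ),\qquad B=\tfrac12(I+B^\circ),\qquad\tau=\frac{27}{18e+b}.
\]
The non-zero entries of $A^\circ$ and $B^\circ$ are listed below, where an arc $s\to t$ stands for the entry in position $(t,s)$.
\begin{itemize}
\item In $A^\circ$: the arcs $0\to i$ of weight $\tau$, $i\to *$ of weight $3\deg(i)$, and $i'\to ij$ of weight $3$.
\item In $B^\circ$: the arcs $i\to i'$, $j\to ij$, $ij\to0$ and $*\to0$, all of weight $1$.
\end{itemize}
Each of these two digraphs is acyclic, so $A$ and $B$ have the stated form.

Write $M=N+\frac12\diag(A^\circ,B^\circ)$. On the two copies of a stage $s$, with coupling $d_s\in[0,\frac12]$, the matrices $N$ and $(I-N)^{-1}$ act as
\[
\begin{pmatrix}\frac12-d_s&d_s\\d_s&\frac12-d_s\end{pmatrix}\quad\text{and}\quad
2\begin{pmatrix}1-z_s&z_s\\z_s&1-z_s\end{pmatrix},\qquad z_s=\frac{2d_s}{1+4d_s}.
\]
The $z_s$ range independently over $[0,\frac13]$. By Theorem \ref{thm:LS}, $\rho(M)<1$ if and only if $\rho(X)<1$, where $X=\frac12(I-N)^{-1}\diag(A^\circ,B^\circ)$. The matrix $X$ first follows the arcs within each patch, and then moves a fraction $z_s$ of each stage $s$ to the other patch.

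The union of the two digraphs is acyclic once stage $0$ is removed, and stage $0$ has no outgoing arc in $B^\circ$. So every cycle of $X$ passes through stage $0$ of the first patch. The total weight of the paths that leave this state and return to it for the first time is
\[
g(z)=\tau z_0\Bigl[\sum_{ij}\bigl(3z_iz_{i'}z_{ij}+z_j(1-z_{ij})\bigr)+3z_*\sum_i\deg(i)(1-z_i)\Bigr].
\]
Split $X$ into the row of this state and a nilpotent remainder. Theorem \ref{thm:LS} then shows that $\rho(X)<1$ if and only if $g(z)<1$.

The function $g$ is non-decreasing in $z_0$, $z_*$ and each $z_{i'}$. When these all equal $\frac13$,
\[
g(z)=\frac\tau3\Bigl[2e+\sum_{ij}z_{ij}(z_i-z_j)\Bigr].
\]
The maximum of the last sum over the $z_{ij}$ is $\frac13\sum_{\{i,j\}}|z_i-z_j|$, where $\{i,j\}$ runs over the edges. This is convex in the $z_i$, so it is maximised with every $z_i\in\{0,\frac13\}$, and its maximum is $c/9$. Therefore
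\[
\max_zg(z)=\frac{18e+c}{18e+b}.
\]
The pair fails to be RDS exactly when $c\ge b$. The construction takes polynomial time, so the result follows.
\end{proof}

It follows that, unless $\mathrm{NP}=\mathrm{coNP}$, two-patch RDS cannot be characterised by any class of Lyapunov certificates that have polynomial size and can be verified in polynomial time.

\section{Concluding remarks}

Theorems \ref{thm:main} and \ref{thm:P} supply the necessary conditions asked for in \cite{MMM}, for balanced networks and for two patches respectively. Both cover diagonal and Leslie-type coupling. When $H$ is irreducible, Theorem \ref{thm:lya} shows that diagonal Lyapunov functions of degree $p$ characterise uniform RDS. The threshold over all networks is given by convex minimisation, whereas the two-patch problem is coNP-complete by Theorem \ref{thm:hard}.

The networks built in the proof of Theorem \ref{thm:main} are in general directed. Our sufficient conditions apply to symmetric networks, but we have not shown that they are necessary when only symmetric networks are allowed. We also leave open whether the supremum is attained when $\gamma=1$, and how many patches are needed for growth when $\gamma>1$.

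\end{document}
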